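# Length Generalization as Diffusion: What Exactness on Short Words Forces in Transport Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee for short words need not say anything about long ones. Sarkar, Mukherjee and Sato (2026) certify that learned orthogonal recurrences compose a finite group on every word up to an explicit length. On random input they observe the first error much later, by a median factor of 201. We ask what correctness on all words of length at most $L$ forces on longer random words.

If inverse letters carry inverse transports, it forces correctness up to length of order $L^2$. With a fixed decoding margin the guaranteed horizon at width $d$ is $\Theta(L+L^2/d)$: the lower bound holds for every readout, and an affine readout attains the upper bound. For a semialgebraic readout, such as a ReLU network, no margin is needed, and the constant does not depend on the weights.

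If the transports are untied, a character sum decides the outcome for convex readouts with a margin. The square law holds at width $d$ exactly when no faithful $d$-dimensional representation commutes with a nonzero skew matrix. Otherwise the guaranteed horizon is linear. Thus $A_4$ has the law at widths three and four and loses it at five, while $Q_8$ and $C_3\times A_4$ never have it.

## 1 Introduction

An orthogonal recurrence never forgets an error. If each transition is wrong by $\epsilon$, the state can be wrong by $n\epsilon$ after $n$ letters. Existing certificates for learned group composition use this estimate (Sarkar et al., 2026; Shikder et al., 2026). For the worst word its order cannot be improved, since a slightly detuned rotation fails when the accumulated angle reaches a decision boundary.

Typical words may behave differently, because their errors can cancel. Our question is whether they must. We are told only that a model is right on every word of length at most $L$. We are not told that it is close to an exact solution. Its transitions may generate a dense free group, in which case a random word much longer than $L$ almost never produces the matrix of a short word. How long does such a model stay right?

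The answer depends on whether the model can measure elapsed time. When inverse letters carry inverse matrices, a random word drives a reversible process in a compact space. A word of length $n$ then looks, to the readout, like some word of length $O(\sqrt n)$. When the matrices are independent, a slow rotation commuting with the task can count letters, and the readout can fail once the count is a constant multiple of $L$. Near the minimal width there may be no room for this rotation.

Section 2 proves the square law for tied transports, first with its sharp dependence on width and then without a margin. Section 3 classifies the widths at which untied transports obey it. Section 4 compares the results with published runs, and Appendix A contains the full proofs. Throughout, the hypotheses concern all short words, the conclusions concern uniformly random long words, and arithmetic is exact.

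## 2 Tied transports square the horizon

Let a finite alphabet $\Sigma$ generate a finite group $G\ne1$ through $a\mapsto g_a$. Following Sarkar et al., a *model* of width $d$ consists of matrices $R_a\in O(d)$, a unit vector $x_0$ and a readout $r:\mathbb R^d\to G$. A word $w=a_1\cdots a_n$ has state and label
$$x_w=R_{a_n}\cdots R_{a_1}x_0,\qquad g_w=g_{a_n}\cdots g_{a_1}.$$
Write $d_{\min}$ for the least dimension of a faithful real representation of $G$.

The model is *$L$-exact* if $r(x_w)=g_w$ whenever $|w|\le L$. It is *$(L,\eta)$-exact* if, for the same words, $r\equiv g_w$ on the closed ball of radius $\eta$ about $x_w$. It is *tied* if $\Sigma$ carries an involution $a\mapsto\bar a$, possibly with fixed points, such that
$$g_{\bar a}=g_a^{-1},\qquad R_{\bar a}=R_a^{\top}.$$
Tying is the inverse-consistency of a connection, and imposes no other relation of $G$.

Feed the model independent uniform letters. Let $x_n$ and $g_n$ be the state and label after $n$ of them, and let $\tau$ be the first $n$ with $r(x_n)\ne g_n$.

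### 2.1 What a margin forces

**Theorem 1 (Square law).**

(a) *Every tied $(L,\eta)$-exact model of width $d$, with any readout, satisfies*
$$\Pr[\tau\le n]\le 3|G|\,(1+4/\eta)^d\exp\!\Big(-\frac{2L^2}{9n}\Big).$$

(b) *Suppose $\Sigma$ contains three distinct letters $a,\bar a,b$. There are $\eta_0,C>0$, depending only on $G$ and $\Sigma$, with the following property. For all $L\ge1$ and $d\ge d_{\min}+2$, some tied $(L,\eta_0)$-exact model of width $d$ with an affine-argmax readout has*
$$\Pr\big[\tau\le C(L+L^2/d)\big]\ge\frac1{4|\Sigma|}.$$

*Proof sketch.* The letters drive a reversible chain on $G\times S^{d-1}$. In stationarity such a chain travels word distance $L$ in $n$ steps with probability $e^{-\Omega(L^2/n)}$. Starting in a cap around $x_0$ costs the inverse volume of the cap, and isometries move the cap rigidly.

For (b), spare coordinates hold $m$ phases, shuffled along an expander, of which a letter changes at most one. A short word cannot turn most of them, but a random word of length $CL^2/m$ does (Appendix A.1–A.2). ∎

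Fix $\eta\le\eta_0$ and $0<\delta<1/(4|\Sigma|)$. In the setting of (b), the largest $n$ for which every tied $(L,\eta)$-exact model has $\Pr[\tau\le n]\le\delta$ is therefore
$$\Theta(L+L^2/d),$$
uniformly in $L$ and $d$. The guaranteed extrapolation factor is of order $L/d$ until the width reaches the checked length.

The hypothesis can be verified from the weights. The prototype certificate of Sarkar et al. (Theorem 6), with residual $\epsilon$ and radius $\eta$, gives $(\lfloor\eta/2\epsilon\rfloor,\eta/3)$-exactness. For a tied model, part (a) turns the same two numbers into a random-word certificate quadratic in $1/\epsilon$.

### 2.2 A semialgebraic readout needs no margin

Some restriction is necessary, because a lookup table on a free orbit can be right on the short words and wrong on every other state. A bound on the size of the readout is enough.

A readout has *complexity $k$* if it is a function of the signs, in $\{-,0,+\}$, of $k$ polynomials of degree at most $k$. Affine, quadratic and prototype heads have bounded complexity. So does a ReLU network of fixed size followed by argmax, whatever its weights.

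**Theorem 2 (Margin-free square law).** *For every $\delta>0$ there is $c=c(G,\Sigma,d,k,\delta)>0$ such that every tied $L$-exact model of width $d$ with a readout of complexity $k$ satisfies*
$$\Pr[r(x_n)\ne g_n]\le\delta\qquad\text{for all }n\le cL^2.$$

*Proof sketch.* The readout may depend on arbitrarily small features of the state, so Euclidean approximation is not enough. We use the norm whose unit ball is the symmetric convex hull of the transports of words of length about $\sqrt n/t$. Trace identities show that transports grow polynomially in this norm, uniformly in the weights. The argument of Theorem 1 then approximates a random word to within $t^{O(1)}e^{-t}$ by a word of length $t\sqrt n$. An entropy argument shows that a random word has a relative margin of $t^{-O(1)}$, which is larger (Appendix A.3–A.4). ∎

The proof gives a statement about random walks on compact groups that does not mention the task. With high probability, a product of $n$ random generators and their inverses has the same polynomial signs as some product of $O(\sqrt n)$ of them, uniformly over all choices of generators (Theorem A.6).

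## 3 Without tying, the width determines the exponent

### 3.1 Errors average out except for one rotation

**Proposition 3 (Drift and diffusion).** *Let $U_a\in O(d)$ generate a finite group $H$, and let $R_a\in O(d)$ satisfy $\|R_a-U_a\|\le\epsilon\le1$. Put $h_j=U_{a_j}\cdots U_{a_1}$, and let $J$ be the skew part of*
$$\frac1{|H||\Sigma|}\sum_{h\in H}\sum_{a\in\Sigma}h^{-1}U_a^{-1}R_a\,h.$$
*Then $J$ commutes with $H$, and for every $u>0$,*
$$\Pr\Big[\max_{j\le n}\|x_j-e^{jJ}h_jx_0\|>C(\epsilon+n\epsilon^2)+u\Big]\le C\exp\!\Big(-\frac{cu^2}{n\epsilon^2}\Big),$$
*where $C,c>0$ depend only on $d$, $|\Sigma|$ and $|H|$.*

*Proof sketch.* In the frame moving with $h_j$, each error is conjugated by the current group element. Its stationary mean is $J+O(\epsilon^2)$, and the fluctuations form a martingale up to a bounded correction (Appendix A.5). ∎

### 3.2 A character sum decides

For an orthogonal representation $\rho$ of $G$ with character $\chi$, the skew matrices commuting with $\rho$ form a space of dimension
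$$\kappa(\rho)=\frac1{2|G|}\sum_{g\in G}\big(\chi(g)^2-\chi(g^2)\big).$$
This vanishes exactly when $\rho$ is a sum of pairwise inequivalent irreducibles of Frobenius–Schur indicator $+1$.

Call a width $d\ge d_{\min}$ *drift-free* if $\kappa(\rho)=0$ for every faithful $\rho:G\to O(d)$. Only $d_{\min}$ and $d_{\min}+1$ can be drift-free, since two trivial summands make $\kappa$ positive. Call a readout *convex* if all its fibres are convex, as they are for affine argmax with a fixed tie-breaking order.

**Theorem 4 (Dichotomy for untied transports).** *Let $d\ge d_{\min}$.*

(a) *If $d$ is drift-free, then for each $\eta>0$ there are $C,c>0$ such that, for all $L$, every $(L,\eta)$-exact model of width $d$ with a convex readout satisfies*
$$\Pr[\tau\le n]\le Ce^{-cL^2/n}.$$

(b) *Otherwise there are $\eta_0,C>0$ such that, for all $L\ge1$, some $(L,\eta_0)$-exact model of width $d$ with an affine-argmax readout has $\Pr[\tau\le CL]\ge1/|\Sigma|$.*

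*Proof sketch.* In (a), the transitions lie within $O(1/L)$ of a finite group. If they did not, powers of a nearly satisfied relation would converge to a rotation of infinite order inside an exact model, and the width leaves no room for one. Proposition 3 then applies with $J=0$. In (b), multiply every transition by the same slow commuting rotation (Appendix A.5). ∎

| group | $d_{\min}$ | untied widths with the square law | obstruction at other widths |
|---|---|---|---|
| $D_4,\ D_{50}$ | 2 | 2, 3 | a spare plane |
| $A_4,\ S_4,\ A_5$ | 3 | 3, 4 | a spare plane |
| $S_5$ | 4 | 4, 5 | a spare plane |
| $A_5\times A_5$ | 6 | 6, 7 | a spare plane |
| $C_{10}$ | 2 | none | a constituent of complex type |
| $C_3\times A_4$ | 5 | none | a constituent of complex type |
| $Q_8$ | 4 | none | a quaternionic constituent |

**Table 1.** Theorem 4 for the groups studied by Sarkar et al. Tied models obey the square law in every row and at every fixed width.

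## 4 Comparison with published runs

We trained no models. The following numbers come from the evidence table of Sarkar et al.

Their $A_4$ and $D_4$ certificate cohort has width three, which is drift-free. Three of its twelve runs made no error in 200,000 letters. In the other nine, the first error is within a factor of four of the square of the certified horizon.

| group | $A_4$ | $A_4$ | $A_4$ | $D_4$ | $D_4$ | $D_4$ | $D_4$ | $D_4$ | $D_4$ |
|---|---|---|---|---|---|---|---|---|---|
| certified $L$ | 71 | 79 | 142 | 100 | 122 | 123 | 141 | 187 | 222 |
| first error | 7253 | 7578 | 73076 | 10541 | 12622 | 11315 | 67191 | 43252 | 61582 |
| ratio to $L^2$ | 1.44 | 1.21 | 3.62 | 1.05 | 0.85 | 0.75 | 3.38 | 1.24 | 1.25 |

The group $C_3\times A_4$ has no drift-free width. Thirteen of its thirty listed runs have accuracy $0.00$ at length $10^4$, below the chance level $1/36$. The rotation $e^{nJ}$ of Proposition 3 can cause this, because it displaces all words of one length together.

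These observations are consistent with the theory. They are retrospective, and their range is too narrow to estimate an exponent.

## 5 Related work and scope

**Exact composition and horizons.** The model is that of Sarkar et al. (2026), and their rigidity theorem is an input to Theorem 4. Shakerinava et al. (2026), Shikder et al. (2026) and Rochau (2026) characterize exact tracking at all lengths for other recurrent classes. The certificates of Sarkar et al. and Shikder et al. are linear in the inverse residual. Chung et al. (2026) derive a linear horizon under the assumption of a nonzero mean residual. Theorem 4 determines when such a drift can exist. We know of no earlier result that derives a superlinear random-word horizon for these models from short-word correctness.

**Random walks.** Lemma A.1 is a form of the Carne–Varopoulos bound (Carne, 1985; Varopoulos, 1985), proved with the martingales of Lyons and Zheng (1988). Theorem 1(a) is a short application of that classical tool. Obtaining approximate invariance from entropy increments follows Erschler and Karlsson (2010) and Benjamini et al. (2015). Lemma A.3 uses the Nagata–Higman theorem as Procesi (1976) does, and is close in spirit to an inequality of Bochi (2003). Becker and Breuillard (2025) prove uniform anti-concentration on subvarieties of linear groups. Theorem 2 requires control of neighbourhoods of zero sets, at a scale determined by the generators.

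**Averaging of coherent errors.** That random group elements average an error onto the commutant is familiar from randomized benchmarking and random decoupling (Emerson et al., 2005; Viola and Knill, 2005). Proposition 3 is a pathwise version of this idea. Theorem 4 derives the needed closeness to a representation from classification alone. It uses the stability of approximate representations (Grove et al., 1974; Kazhdan, 1982).

## 6 Discussion and limitations

Two design choices guarantee quadratic extrapolation. Tying inverse letters works for every finite group, with a guarantee that weakens in proportion to the width. Keeping the width minimal works without tying, but only for groups that pass the character test.

The hypothesis is correctness on all short words, which fitting a random sample does not establish. Theorem 2 bounds the error at each length rather than the first error, and we do not determine the dependence of its constant on $d$. Theorem 4 assumes a margin and a convex readout, and we prove no matching upper bound for its part (a). Whether the margin can be removed there remains open.

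## References

- O. Becker, E. Breuillard (2025). Uniform spectral gaps, non-abelian Littlewood–Offord and anti-concentration for random walks. arXiv:2512.15364.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin (2015). Disorder, entropy and harmonic functions. *Ann. Probab.* 43.
- J. Bochi (2003). Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.* 368.
- T. K. Carne (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.* 109.
- J. Chung, H. Choi, S. J. Kim (2026). Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755.
- J. Emerson, R. Alicki, K. Życzkowski (2005). Scalable noise estimation with random unitary operators. *J. Opt. B* 7.
- A. Erschler, A. Karlsson (2010). Homomorphisms to $\mathbb R$ constructed from random walks. *Ann. Inst. Fourier* 60.
- K. Grove, H. Karcher, E. Ruh (1974). Jacobi fields and Finsler metrics on compact Lie groups with an application to differentiable pinching problems. *Math. Ann.* 211.
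- G. Higman (1956). On a conjecture of Nagata. *Proc. Cambridge Philos. Soc.* 52.
- D. Kazhdan (1982). On $\varepsilon$-representations. *Israel J. Math.* 43.
- A. Lubotzky (1994). *Discrete Groups, Expanding Graphs and Invariant Measures.* Birkhäuser.
- T. Lyons, W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- C. Procesi (1976). The invariant theory of $n\times n$ matrices. *Adv. Math.* 19.
- D. Rochau (2026). Orbit: state tracking with orthogonal and triangular state-space models. arXiv:2612.47027.
- A. Sarkar, A. Mukherjee, M. Sato (2026). Relational composition as parallel transport: what per-entity frames force in attention. arXiv:2610.34945.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
- A. N. Shikder, R. Dey, J. Mináč, L. E. Muller (2026). Symmetry in time: a representation theory of linear recurrent memory. arXiv:2611.17162.
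- N. Varopoulos (1985). Long range estimates for Markov chains. *Bull. Sci. Math.* 109.
- L. Viola, E. Knill (2005). Random decoupling schemes for quantum dynamical control and error suppression. *Phys. Rev. Lett.* 94.

## Appendix A. Full statements and proofs

| main text | full proof |
|---|---|
| Theorem 1(a) | Section A.1 |
| Theorem 1(b) | Section A.2 |
| Theorem 2 | Sections A.3–A.4 |
| Proposition 3, Theorem 4 | Section A.5 |

**Conventions.** Unmarked norms are Euclidean or operator norms. Constants $C,c>0$ may change between lines. In the tied setting put $\Gamma=\langle\Sigma\mid a\bar a=1\rangle$, with word length $|\cdot|$ and balls $B_L$. A tied model defines a homomorphism $\Gamma\to G\times O(d)$. The random letters give the walk $\gamma_n=a_n\cdots a_1$.

**Three cited facts.**

**(F1)** (Selberg; see Lubotzky, 1994, §4.4.) For a prime $q$, let $P_1,P_2$ be the permutation matrices of $z\mapsto z+1$ and $z\mapsto-1/z$ on $\mathbb F_q\cup\{\infty\}$. There is an absolute $C$ such that every complex vector $\xi$ with mean entry $\bar\xi$ satisfies
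$$\|\xi-\bar\xi\mathbf 1\|^2\le C\big(\|P_1\xi-\xi\|^2+\|P_2\xi-\xi\|^2\big).$$

**(F2)** (Nagata; Higman, 1956.) In the free associative $\mathbb Q$-algebra without unit, a product of $2^D$ generators lies in the ideal generated by all $D$-th powers.

**(F3)** (Sarkar et al., 2026, Theorem 3.) Let $U_a\in O(d)$, and suppose there are pairwise disjoint convex sets $C_g$ with $U_wx_0\in C_{g_w}$ for every word $w$. Then $U_a\mapsto g_a$ extends to a continuous surjective homomorphism $\varphi:\overline{\langle U_a\rangle}\to G$, and $G$ acts faithfully on the subspace fixed by $\ker\varphi$.

### A.1 Short words shadow random words

**Lemma A.1 (Shadowing).** *Let $\Gamma$ act on a measure space $(\Omega,\nu)$ preserving $\nu$, and let $0<\nu(S)<\infty$. Outside an event of probability at most*
$$3\,\frac{\nu(B_{L+1}S)}{\nu(S)}\,e^{-2L^2/9n},$$
*every $j\le n$ has some $v\in B_L$ with $\gamma_jS\cap vS\ne\emptyset$.*

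*Proof.* On $\Omega'=B_{L+1}S$ consider the chain that moves from $z$ to $az$ for a uniform letter $a$, and stays put if $az\notin\Omega'$. Pairing $a$ with $\bar a$ shows that its Markov operator $P$ is reversible for $\nu|_{\Omega'}$. Let $(Z_j)$ be the stationary chain. The function $\phi(z)=\min\{|v|:z\in vS\}$ changes by at most one per step. Put
$$\mu_j=\phi(Z_j)-P\phi(Z_{j-1}),\qquad \mu_j'=\phi(Z_{j-1})-P\phi(Z_j).$$
These are martingale differences in forward and reversed time respectively. Each is conditionally confined to an interval of length two. They telescope:
$$\sum_{i\le j}(\mu_i-\mu'_i)=(\phi+P\phi)(Z_j)-(\phi+P\phi)(Z_0)\ge2\big(\phi(Z_j)-\phi(Z_0)\big)-2.$$
If $\phi(Z_j)-\phi(Z_0)\ge L+1$ for some $j\le n$, then one of
$$\max_j\sum_{i\le j}\mu_i,\qquad-\sum_{i\le n}\mu_i',\qquad\max_j\sum_{j<i\le n}\mu_i'$$
is at least $2L/3$. By the maximal Azuma–Hoeffding inequality this has probability at most $3e^{-2L^2/9n}$.

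Suppose the letters violate the conclusion and $Z_0\in S$. Then $\gamma_jZ_0$ leaves $B_LS$ by time $n$. It agrees with $Z_j$ up to and including its first exit, where $\phi=L+1$. The event $Z_0\in S$ is independent of the letters and has probability $\nu(S)/\nu(\Omega')$. Dividing by this probability gives the bound. ∎

*Proof of Theorem 1(a).* Take $\Omega=G\times S^{d-1}$ with the uniform probability measure, and $S=\{e\}\times\{y:\|y-x_0\|\le\eta/2\}$. The sphere has an $\eta/2$-net of size at most $(1+4/\eta)^d$, so $1/\nu(S)\le|G|(1+4/\eta)^d$. If $\gamma_jS$ meets $vS$, then $g_j=g_v$ and $\|x_j-x_v\|\le\eta$. When $|v|\le L$ this gives $r(x_j)=g_j$. Apply Lemma A.1. ∎

### A.2 The dependence on width is sharp

For a faithful representation $\rho$ and a unit vector $p$ with trivial stabilizer, put
$$\Delta=\min_{g\ne e}\big(1-\langle\rho(g)p,p\rangle\big)\in(0,2].$$
Such vectors $p$ are dense in the sphere.

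**Lemma A.2 (An auxiliary block).** *Let $\xi_w=Q_w\xi_0$ be an orthogonal recurrence with $\|\xi_0\|=1$, and put $\sigma_w=\langle\xi_0,\xi_w\rangle$. The model with state $x_w=2^{-1/2}(\rho(g_w)p,\xi_w)$ has an affine-argmax readout that*

- *returns $g_w$ on the ball of radius $\Delta/24$ about $x_w$ when $\sigma_w\ge1-\Delta/16$;*
- *returns $e$ at $x_w$ when $\sigma_w<3/4$.*

*Proof.* At $x=2^{-1/2}(y,\xi)$ use the logits
$$\langle\rho(g)p,y\rangle+8\big(1-\langle\xi_0,\xi\rangle\big)\mathbf 1[g=e].$$
In the first case the correct logit leads by at least $\Delta/2$, and logit differences have Lipschitz constant at most $\sqrt{136}<12$. In the second case the logit of $e$ exceeds $1$, and the others are at most $1$. ∎

*Proof of Theorem 1(b).* Take $\dim\rho=d_{\min}$ and $m_0=\min(L,\lfloor(d-d_{\min})/2\rfloor)$. If $m_0\ge3$, let $V=\mathbb F_q\cup\{\infty\}$ for the largest prime $q<m_0$. Otherwise let $V=\{\infty\}$ and $P_1=P_2=I$. By Bertrand's postulate, $m=|V|$ lies in $[m_0/2,m_0]$.

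Put $\alpha=\Delta m/(16L)\le1/8$. On $\mathbb C^V\cong\mathbb R^{2m}$, let $Q_a$ be $P_1$ followed by multiplication of the coordinate $\infty$ by $e^{i\alpha}$. Let $Q_{\bar a}=Q_a^{-1}$ and $Q_b=Q_{\bar b}=P_2$, and let all other letters act trivially. Start at $\xi_0=m^{-1/2}\mathbf 1$. Apply Lemma A.2 and pad with unused coordinates to width $d$. The resulting model is tied.

*Short words.* The coordinates of $\xi_w$ are $m^{-1/2}e^{i\theta_z}$ with $\sum_z|\theta_z|\le\alpha|w|$. Hence for $|w|\le L$,
$$1-\sigma_w=\frac1m\sum_z(1-\cos\theta_z)\le\frac{\alpha L}m=\frac\Delta{16}.$$
The model is therefore $(L,\Delta/24)$-exact. Also, one letter changes $\sigma_w$ by at most $\alpha/m\le1/8$.

*Random words.* Since $P_1$ fixes $\infty$,
$$\mathcal E(\xi):=\|Q_a\xi-\xi\|^2+\|Q_b\xi-\xi\|^2=\|P_1\xi-\xi\|^2+\|P_2\xi-\xi\|^2+|e^{i\alpha}-1|^2|\xi_\infty|^2.$$
By (F1) and $|\bar\xi|\le|\xi_\infty|+\|\xi-\bar\xi\mathbf 1\|$,
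$$\|\xi\|^2=m|\bar\xi|^2+\|\xi-\bar\xi\mathbf 1\|^2\le Cm\alpha^{-2}\mathcal E(\xi).$$
The average $\bar Q$ of the transitions is self-adjoint, and $\langle(I-\bar Q)\xi,\xi\rangle\ge\mathcal E(\xi)/(2|\Sigma|)$. So its eigenvalues are at most $1-c\alpha^2/m$. There is consequently an odd $n\le Cm/\alpha^2$ with
$$\mathbb E\sigma_n=\langle\xi_0,\bar Q^n\xi_0\rangle\le1/8.$$

Markov's inequality for $1+\sigma_n$ gives $\Pr[\sigma_n\le1/2]\ge1/4$. On this event the output is $e$ at both times $n$ and $n+1$. With conditional probability at least $1/|\Sigma|$ the label changes between these times, and one output is wrong. Finally, $m/\alpha^2\le CL^2/m\le C(L+L^2/d)$. ∎

### A.3 Uniform estimates for matrix coefficients

In this section $\pi:\Gamma\to O(D)$ is any homomorphism and $N=2^D$. No constant depends on $\pi$.

**Lemma A.3 (Polynomial growth).** *The following hold with $C=C(D)$.*

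(i) *A product of $N$ matrices in $O(D)$ is a linear combination of products of fewer than $N$ of them, with coefficients of total absolute value at most $C$. The empty product is allowed.*

(ii) *Let $A_\ell=\operatorname{conv}(\pm\pi(B_\ell))$. If $\ell\ge2N^2$ and $s\ge2$, then $\pi(B_{s\ell})\subseteq s^CA_\ell$.*

*Proof.* (i) Fix one expression for $X_1\cdots X_N$ given by (F2), and evaluate it on $D\times D$ matrices. By Cayley–Hamilton and Newton's identities, each power $Y^D$ in it equals $\sum_{j=1}^Dc_j(Y)Y^{D-j}$. Here $c_j(Y)$ is a polynomial without constant term in the traces of positive powers of $Y$.

Substitute, and keep the part of degree one in each $X_i$. Every remaining term has some $X_i$ inside a trace, so its matrix factor is a product of fewer than $N$ matrices. Traces of orthogonal matrices are bounded by $D$.

(ii) Cutting a word into $N$ pieces and applying (i) gives $A_{Nj}\subseteq CA_{(N-1)j}$. For $j=\lfloor\ell/(N-1)\rfloor$ we have $(N-1)j\le\ell$ and $Nj\ge(1+\frac1{2N})\ell$. Iterate $O(\log s)$ times. ∎

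**Lemma A.4 (Few small values).** *For all $D$ and $K$ there is $\theta\in(0,1]$ with the following property. If $U\in O(D)$, $\|U-I\|\le\theta$ and $f$ is a linear functional on matrices, then*
$$|f(U^j)|<\theta\,|f(U^{j+1})|$$
*holds for fewer than $D$ indices $0\le j<K$.*

*Proof.* Otherwise take counterexamples with $\theta\to0$, scaled so that $\max_{0\le j\le K}|f(U^j)|=1$. Pass to a subsequence on which these finite sequences converge and the offending indices are constant. The characteristic polynomials tend to $(z-1)^D$. By Cayley–Hamilton the limit sequence has zero $D$-th difference. It is thus a nonzero polynomial of degree less than $D$ with at least $D$ zeros, which is impossible. ∎

A matrix coefficient can vanish on a whole coset of a subgroup of small index. The next lemma isolates a subgroup on which Lemma A.4 can be used.

**Lemma A.5 (Spanning by small rotations).** *For all $D$ and $\theta>0$ there are $M,C$, depending also on $\Sigma$, such that each $\pi$ admits a normal subgroup $\Lambda\le\Gamma$ of index at most $M$ with the following property. For every $\ell\ge1$ there are at most $D^2$ elements $u_i\in\Lambda$ such that*

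- *$|u_i|\le C\ell$ and $\|\pi(u_i)-I\|\le\theta$;*
- *for each $u\in\Lambda\cap B_\ell$ one can write $\pi(u)=\sum_i\lambda_i\pi(u_i)$ with $|\lambda_i|\le C$.*

*Proof.* Partition $O(D)$ into $M$ cells of diameter at most $\beta=\theta/2N$. Call $u\in\Gamma$ *small* if $\|\pi(u)-I\|\le\beta$. Let $\Lambda_0$ be generated by the small elements of $B_{2M}$.

The index of $\Lambda_0$ is at most $M$. Otherwise its connected coset graph would contain $M+1$ distinct cosets $s_i\Lambda_0$ with $|s_i|\le M$. Two of the $\pi(s_i)$ would share a cell, giving $s_i^{-1}s_j\in\Lambda_0$.

Let $\Lambda$ be the normal closure of $\Lambda_0$. It is generated by the conjugates of the above generators by elements of $B_M$. These form a symmetric set $\mathcal U\subseteq B_{4M}$ of small elements. Finite-index subgroups are undistorted, and there are finitely many possible sets $\mathcal U$. Hence each $u\in\Lambda\cap B_\ell$ is a product of at most $C\ell$ elements of $\mathcal U$, with $C$ independent of $\pi$.

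Follow the partial products of this expression. From the current one, jump to the last partial product whose image lies in the same cell, and then take one more step if the end has not been reached. No cell is used twice. So $u$ is a product of at most $M$ elements of $\Lambda\cap B_{C\ell}$, each with image within $2\beta$ of $I$.

At most $M$ rounds of Lemma A.3(i) express $\pi(u)$ through products of fewer than $N$ of these factors, with bounded total coefficient. All such products lie in
$$\mathcal V=\{v\in\Lambda\cap B_{C\ell}:\|\pi(v)-I\|\le\theta\}.$$
Choose $u_i\in\mathcal V$ whose images form a basis of $\operatorname{span}\pi(\mathcal V)$ of maximal volume. By Cramer's rule, every element of $\pi(\mathcal V)$ has coefficients in $[-1,1]$ in this basis. ∎

### A.4 Removing the margin

**Theorem A.6 (Sign shadowing).** *For all $D$, $k$ and $\delta>0$ there is $T=T(\Sigma,D,k,\delta)$ with the following property. Let $\pi:\Gamma\to O(D)$ be a homomorphism, let $f_1,\dots,f_k$ be linear functionals on matrices, and let $n\ge1$. With probability at least $1-\delta$ there is $v\in\Gamma$ with $|v|\le T\sqrt n$ and*
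$$\operatorname{sign}f_i(\pi(v))=\operatorname{sign}f_i(\pi(\gamma_n))\qquad(1\le i\le k).$$

*Proof.* **Step 0: parameters.** Add the character $(-1)^{|u|}$ to $\pi$ as a direct summand, and write $D$ for the new dimension. Choose $K$ with $kD^3/K\le\delta/2$. Take $\theta$ from Lemma A.4, then $\Lambda$ and $M$ from Lemma A.5. Let $\tilde\pi$ be the tensor product of $\pi$ with the regular representation of $\Gamma/\Lambda$. Its dimension is at most $DM$, and $\tilde\pi(u)=\pi(u)\otimes I$ for $u\in\Lambda$.

From now on constants depend only on $\Sigma,D,k,\delta$. Let $t$ be a large integer. The notation $o(1)$ refers to $t\to\infty$, uniformly in $\pi$, the $f_i$ and $n$.

Put $\ell=\lfloor\sqrt n/t\rfloor$. Fix a constant $\ell_0\ge M$ above the threshold of Lemma A.3(ii) for all dimensions up to $DM$. If $\ell<\ell_0$, take $v=\gamma_n$, which has length at most $n\le t\ell_0\sqrt n$. So assume $\ell\ge\ell_0$. Then $t^2\ell^2\le n\le4t^2\ell^2$.

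Let $\mathcal A=\operatorname{span}\tilde\pi(\Gamma)$, $m=\dim\mathcal A$ and $A=\operatorname{conv}(\pm\tilde\pi(B_\ell))$. By Lemma A.3(ii), $A$ is the unit ball of a norm $\|\cdot\|_*$ on $\mathcal A$, and
$$\|\tilde\pi(u)\|_*\le s^C\quad(|u|\le s\ell,\ s\ge2),\qquad\|xy\|_*\le C\|x\|_*\|y\|_*.\tag{1}$$
This norm dominates the operator norm and is invariant under transposition.

**Step 1: a close short word.** Left multiplication by $\tilde\pi(u)$ is a Frobenius isometry of $\mathcal A$, so it preserves Lebesgue measure. Apply Lemma A.1 with $S=I+e^{-t}A$ and $L=s\ell$, for an integer $s\ge t^2$. By (1) the volume ratio is at most $(s^Ce^t)^m$, while $2L^2/9n\ge s/18$. For large $t$ the exceptional probability is at most $e^{-s/20}$.

Suppose $\tilde\pi(\gamma_j)(I+x)=\tilde\pi(v)(I+x')$ with $x,x'\in e^{-t}A$. Then
$$\|\tilde\pi(\gamma_j)-\tilde\pi(v)\|_*\le Ce^{-t}\big(\|\tilde\pi(\gamma_j)\|_*+\|\tilde\pi(v)\|_*\big).$$
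For large $t$ this implies $\|\tilde\pi(\gamma_j)\|_*\le3\|\tilde\pi(v)\|_*$. Thus, with probability at least $1-e^{-s/20}$, every $j\le n$ satisfies
$$\|\tilde\pi(\gamma_j)\|_*\le s^C,\qquad\min_{v\in B_{s\ell}}\|\tilde\pi(\gamma_j)-\tilde\pi(v)\|_*\le s^Ce^{-t}.\tag{2}$$

**Step 2: a nearly invariant perturbation.** Let $X$ be uniform on $e^{-t}A$ and independent of the letters, and put $Y_j=\tilde\pi(\gamma_j)(I+X)$. Write $\mathsf h$ for differential entropy, so that $\mathsf h(Y_0)=\log\operatorname{vol}A-mt$. Gibbs' inequality against the probability density $(1+\|y\|_*)^{-m-1}/\operatorname{vol}A$ gives
$$\mathsf h(Y_n)\le\log\operatorname{vol}A+(m+1)\,\mathbb E\log(1+\|Y_n\|_*).$$
The expectation is $O(\log t)$, by the first bound in (2) for all $s\ge t^2$. Hence $\mathsf h(Y_n)-\mathsf h(Y_0)\le Ct$, and some $j<n$ has
$$\frac1{|\Sigma|}\sum_a\mathrm{KL}\big(\tilde\pi(a)Y_j\,\big\|\,Y_{j+1}\big)=\mathsf h(Y_{j+1})-\mathsf h(Y_j)\le\frac{Ct}n.$$
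By Pinsker's inequality, the laws of $\tilde\pi(a)Y_j$ and $\tilde\pi(b)Y_j$ are within total variation $C\sqrt{t/n}$ for all letters $a,b$. The same then holds for $\tilde\pi(\bar ba)Y_j$ and $Y_j$. By the triangle inequality, $\mathrm{TV}(\tilde\pi(u)Y_j,Y_j)\le C|u|\sqrt{t/n}$ whenever $|u|$ is even.

Write $\gamma_n=\gamma''\gamma_{n-j}$. Here $\gamma''$ has the law of $\gamma_j$ and is independent of $\gamma_{n-j}$. Put
$$Z=\tilde\pi(\gamma'')(I+X)\,\tilde\pi(\gamma_{n-j}).$$
Applying (2) with $s=t^2$ to both factors gives, with probability $1-o(1)$,
$$\|Z-\tilde\pi(\gamma_n)\|_*\le t^Ce^{-t}.\tag{3}$$
Let $u_i$ be the elements of Lemma A.5 at scale $\ell$. They have even length, because $\theta<2$ and $\pi$ contains the parity character. Right multiplication by an independent matrix cannot increase total variation. Therefore
$$\mathrm{TV}(\tilde\pi(u_i)Z,Z)\le C\ell\sqrt{t/n}\le Ct^{-1/2}.\tag{4}$$

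**Step 3: normalization on each coset.** Fix one of the functionals $f$. For $q\in\Gamma/\Lambda$, applying $f$ to a suitable block gives a linear functional $f^q$ on $\mathcal A$ with
$$f^q(\tilde\pi(u))=f(\pi(u))\,\mathbf 1[u\in q].$$
Put $M_q=\max_{u\in q\cap B_\ell}|f(\pi(u))|$. If $M_q=0$, then $f^q$ vanishes on $A$, so $f\circ\pi$ vanishes on all of $q$. Let
$$F=\sum_{q:\,M_q>0}f^q/M_q.$$
Then $|F(x)|\le\|x\|_*$, and $F\circ\tilde\pi$ has the same sign as $f\circ\pi$ everywhere on $\Gamma$.

**Step 4: a relative margin.** Let $E_i=\{z\in\mathcal A:|F(z)|<\theta|F(\tilde\pi(u_i)z)|\}$. For fixed $z$, apply Lemma A.4 to $U=\pi(u_i)$ and the functional $Y\mapsto F((Y\otimes I)z)$. Fewer than $D$ of the $K$ points $z,\tilde\pi(u_i)z,\dots,\tilde\pi(u_i)^{K-1}z$ lie in $E_i$. Taking expectations at $z=Z$ and using (4) gives $\Pr[Z\in E_i]\le D/K+o(1)$.

Take a union bound over $i$ and over the $k$ functionals. With probability at least $1-\delta/2-o(1)$, the bounds (2) with $s=t^2$ and (3) hold, and each functional satisfies
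$$|F(Z)|\ge\theta\max_i|F(\tilde\pi(u_i)Z)|.\tag{5}$$
Work on this event. Let $v$ be the element that (2) provides for $\gamma_n$. It has length at most $t^2\ell\le t\sqrt n$. For large $t$ we have $\|\tilde\pi(v)-\tilde\pi(\gamma_n)\|<1$, so $v$ and $\gamma_n$ lie in the same coset $q$. If $M_q=0$, both signs are zero.

If $M_q>0$, choose $u\in q\cap B_\ell$ with $|F(\tilde\pi(u))|=1$, and put $y=u\gamma_n^{-1}\in\Lambda$. By (1), (2) and invariance under transposition, $\|\tilde\pi(y)\|_*\le t^C$. So $\tilde\pi(y)$ is a combination of elements of $\tilde\pi(B_\ell)$ with total coefficient at most $t^C$. Only elements of $\Lambda$ contribute to a diagonal block. Lemma A.5 therefore gives
$$\tilde\pi(y)=\sum_i\lambda_i\tilde\pi(u_i),\qquad|\lambda_i|\le t^C.$$
Multiplying on the right by $\tilde\pi(\gamma_n)$ and applying $F$ yields $\max_i|F(\tilde\pi(u_i\gamma_n))|\ge t^{-C}$. By (3) and (5),
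$$|F(\tilde\pi(\gamma_n))|\ge\theta t^{-C}-t^Ce^{-t}.$$
For large $t$ this exceeds the bound $t^Ce^{-t}$ that (2) gives for $|F(\tilde\pi(\gamma_n))-F(\tilde\pi(v))|$. The signs therefore agree. Fix $t$ large enough that also $o(1)\le\delta/2$, and take $T=t\ell_0$. ∎

*Proof of Theorem 2.* Let $\pi$ be the direct sum of the tensor powers $R^{\otimes j}$, $0\le j\le k$, and the regular representation of $G$. Each polynomial of degree at most $k$ in $x_w$ is a linear functional of $\pi(w)$. So is each indicator $\mathbf 1[g_w=g]$. By Theorem A.6, with probability at least $1-\delta$ some $v$ of length at most $T\sqrt n$ has $r(x_v)=r(x_n)$ and $g_v=g_n$. If $n\le L^2/T^2$, then $r(x_v)=g_v$. ∎

### A.5 Untied transports

*Proof of Proposition 3.* Put $X_a=U_a^{-1}R_a-I$, and let $\bar X$ be the average of $h^{-1}X_ah$ over $h$ and $a$. Then $\bar X$ and its skew part $J$ commute with $H$. Orthogonality gives $X_a+X_a^\top=-X_a^\top X_a$, so $\|\bar X-J\|\le\epsilon^2/2$.

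The walk on $H$ is irreducible with uniform stationary law. The Poisson equation
$$\Psi(h)-\mathbb E_a\Psi(U_ah)=\mathbb E_a\,h^{-1}X_ah-\bar X$$
therefore has a matrix-valued solution with $\|\Psi\|\le C\epsilon$. The constant is uniform, because only finitely many such walks have given $|H|$ and $|\Sigma|$.

The unit vectors $y_j=h_j^{-1}x_j$ satisfy $y_{j+1}=(I+h_j^{-1}X_ah_j)y_j$, where $a=a_{j+1}$. For $z_j=e^{-jJ}(I+\Psi(h_j))y_j$, expansion gives
$$z_{j+1}-z_j=e^{-jJ}\big[\Psi(U_ah_j)-\Psi(h_j)+h_j^{-1}X_ah_j-J+O(\epsilon^2)\big]y_j.$$
This increment has norm $O(\epsilon)$ and conditional mean $O(\epsilon^2)$. Also
$$\|x_j-e^{jJ}h_jx_0\|=\|e^{-jJ}y_j-x_0\|\le\|z_j-z_0\|+C\epsilon.$$
Apply the maximal Azuma–Hoeffding inequality to each coordinate of the martingale part of $z_j$. ∎

Call matrices $U_a\in O(d)$ a *rigid system* if they generate a group $H$ of order at most $2|G|$, the product $U_w$ determines $g_w$, and no nonzero skew matrix commutes with $H$.

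**Lemma A.7 (Exact models).** *Let $d$ be drift-free. If $U_a\in O(d)$ and the convex hulls of the sets $\{U_wx_0:g_w=g\}$ are pairwise disjoint, then $(U_a)$ is a rigid system.*

*Proof.* Take $\varphi$ from (F3), and let $W$ be the fixed space of its kernel. Then $\dim W\ge d_{\min}\ge d-1$. The kernel is therefore trivial or generated by the reflection in the hyperplane $W$. This gives the first two conditions.

If the kernel is trivial, the $U_a$ form a faithful representation of $G$, and the third condition is the hypothesis on $d$. Otherwise a commuting skew matrix preserves $W$ and vanishes on the line $W^\perp$. It then commutes with the faithful $d$-dimensional representation $W\oplus\mathbf 1$ of $G$, so it is zero. ∎

**Lemma A.8 (Finite-length rigidity).** *Let $d$ be drift-free and $\eta>0$. There are $C,L_0$ such that every $(L,\eta)$-exact model of width $d$ with a convex readout and $L\ge L_0$ satisfies $\max_a\|R_a-U_a\|\le C/L$ for some rigid system $(U_a)$.*

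*Proof.* Suppose not. Choose models $R^{(j)}$ with $L_j\ge j$, at distance more than $j/L_j$ from every rigid system. Pass to a subsequence on which $R_a^{(j)}\to U_a$ and the initial states converge.

*The limit is rigid.* In model $j$, take a convex combination of states with label $g$ and length at most $L_j$. Its $\eta$-ball lies in the convex fibre of $g$. Such combinations with different labels are thus at least $2\eta$ apart. This passes to the limit, so Lemma A.7 applies. Let $H=\langle U_a\rangle$.

*Relations hold to order $1/L_j$.* Fix a word $v$ with $U_v=I$, so that $g_v=e$. Write $R_v^{(j)}=e^{Y_j}$ with skew $Y_j\to0$. Suppose $L_j\|Y_j\|$ is unbounded. Along a subsequence it tends to infinity, and $Y_j/\|Y_j\|\to Y\ne0$.

Choose $s>0$ such that $e^{sY}$ has infinite order. The word $v^{\lfloor s/\|Y_j\|\rfloor}$ has label $e$ and length $o(L_j)$, and its matrix tends to $e^{sY}$. Treat it as a new letter. Every fixed word over the enlarged alphabet eventually expands to a word of length at most $L_j$. The limit on this alphabet therefore also has disjoint convex hulls. By Lemma A.7 it generates a finite group, a contradiction. Hence $\|R_v^{(j)}-I\|=O(1/L_j)$.

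If $U_w=U_{w'}$, appending a word for the common inverse now gives $\|R_w^{(j)}-R_{w'}^{(j)}\|=O(1/L_j)$. Fix a word for each $h\in H$, and let $S_h$ be its matrix in model $j$. Then
$$S_hS_{h'}=S_{hh'}+O(1/L_j),\qquad R_a^{(j)}=S_{U_a}+O(1/L_j).$$

*Correction to a representation.* Define an isometry $E:\mathbb R^d\to\ell^2(H;\mathbb R^d)$ by $(Ex)(h)=|H|^{-1/2}S_hx$, and let $\lambda$ denote right translation. Then $\lambda_hE=ES_h+O(1/L_j)$.

The average of $\lambda_hEE^\top\lambda_h^{-1}$ commutes with $\lambda$ and is within $O(1/L_j)$ of the projection $EE^\top$. The same is true of its spectral projection $P$ onto eigenvalues above $1/2$, which has rank $d$ for large $j$. Let $E'$ be the isometry in the polar decomposition of $PE$. Then $\pi_j(h)=E'^\top\lambda_hE'$ is an orthogonal representation of $H$ within $O(1/L_j)$ of $S_h$.

Since $S_h\to h$ and character multiplicities are integers, $\pi_j$ is eventually equivalent to the inclusion $H\le O(d)$. So $(\pi_j(U_a))_a$ is a rigid system within $O(1/L_j)$ of $R^{(j)}$. This contradicts the choice of the models. ∎

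*Proof of Theorem 4(a).* Take the rigid system of Lemma A.8, with $\epsilon=C/L$. Each $h\in H$ equals $U_v$ for a word of length at most $2|G|$, and $\|x_v-hx_0\|\le2|G|\epsilon$. For large $L$, the readout is therefore correct at time $j$ whenever $\|x_j-h_jx_0\|\le\eta/2$.

In Proposition 3 we have $J=0$. Taking $u=\eta/4$ proves the bound for large $L$ and $n\le c'L^2$, where $c'$ is small. In the remaining cases $L^2/n$ is bounded, and the bound holds after enlarging $C$. ∎

*Proof of Theorem 4(b).* First suppose $d\ge d_{\min}+2$. Use Lemma A.2 with $\dim\rho=d_{\min}$, with $\xi_0=1\in\mathbb C$, and with $Q_a=e^{i\alpha}$ for every letter, where $\alpha=\Delta/(16L)$. Pad to width $d$. Since $\sigma_w=\cos(\alpha|w|)$, the model is $(L,\Delta/24)$-exact. It outputs $e$ on every word of length $n=\lceil\pi/2\alpha\rceil$ or $n+1$. One of these two outputs is wrong with probability at least $1/|\Sigma|$.

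Now suppose $d\le d_{\min}+1$. Take a faithful $\rho:G\to O(d)$ and a skew $J\ne0$ commuting with it. The fixed space of $\rho$ has dimension at most one, so $J$ vanishes on it. Replacing $J$ by its polar part, assume $J^2=-\Pi$ for a nonzero orthogonal projection $\Pi$.

Choose a unit $p$ with trivial stabilizer and $\|\Pi p\|^2>2/3$, and define $\Delta$ as in Section A.2. Put
$$x_0=p,\qquad R_a=\rho(g_a)e^{\epsilon J},\qquad\epsilon=\Delta/(8L),$$
and use the logits $\langle\rho(g)p,x\rangle$. For $|w|\le L$ the state is within $\Delta/8$ of $\rho(g_w)p$. Logit differences are $2$-Lipschitz, so the model is $(L,\Delta/8)$-exact.

At length $n$ the correct logit equals $1-\|\Pi p\|^2(1-\cos n\epsilon)$, which is negative when $2\pi/3\le n\epsilon\le4\pi/3$. The mean of all the logits is the squared norm of the $G$-fixed component of $p$, which is nonnegative. Every word of such a length is therefore misclassified, and $\tau\le\lceil2\pi/3\epsilon\rceil\le CL$. ∎
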